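\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cond}{\sc Condition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}

\def\Ac{\mathcal A}\def\Bc{\mathcal B}\def\Fc{\mathcal F}\def\Gc{\mathcal G}
\def\Hc{\mathcal H}\def\Kc{\mathcal K}\def\Nc{\mathcal N}
\def\Bb{\mathbb B}\def\Cb{\mathbb C}\def\Eb{\mathbb E}\def\Gb{\mathbb G}
\def\Lb{\mathbb L}\def\Pb{\mathbb P}\def\Rb{\mathbb R}
\def\1{\mathbf 1}\def\bs{\mathbf s}\def\bt{\mathbf t}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bx{\mathbf x}\def\bz{\mathbf z}
\def\U{\mathbf U}\def\V{\mathbf V}\def\X{\mathbf X}\def\Y{\mathbf Y}\def\Z{\mathbf Z}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}

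\title{Conditional empirical copula processes over arbitrary families of events: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the families of conditioning events over which the conditional empirical copula process converges weakly. The events may have arbitrarily small probabilities and carry arbitrary weights. If the usual smoothness assumption on the copulas holds uniformly, the process converges if and only if the weighted indicators of the events form an $L^2$-bounded Donsker class. For every sample size, its expected supremum equals the Rademacher complexity of this class up to constant factors. Whenever the process converges, the exchangeable bootstrap is valid without estimation of derivatives. We also linearize the process over families of rare events.
\end{abstract}

\noindent{\bf Keywords:} conditional copula, Donsker class, Rademacher complexity, rare events, bootstrap.

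\noindent{\bf MSC 2020:} Primary: 62G30, 60F17; Secondary: 62H05, 62G09.

\section{Introduction}

Conditional copulas, which go back to Patton \cite{Patton}, describe how the dependence within a vector $\X\in\Rb^p$, $p\ge2$, responds to covariates $\Z\in\Rb^q$. Let $A\subset\Rb^q$ be a Borel set with $p_A:=\Pb(\Z\in A)>0$, for which the margins $F_k(t|A):=\Pb(X_k\le t\,|\,\Z\in A)$ are continuous. There is a unique copula $C(\cdot|A)$ such that
$$F(\bx|A):=\Pb(\X\le\bx\,|\,\Z\in A)=C\big(F_1(x_1|A),\dots,F_p(x_p|A)\,\big|\,A\big),$$
where vectors are compared coordinate by coordinate. It is estimated by the empirical copula $\hat C_n(\cdot|A)$ of the observations with $\Z_i\in A$. The ranks are thus recomputed inside each event.

Without covariates, weak convergence of the empirical copula process is established in \cite{FRW} and, under the smoothness condition that is now standard, by Segers \cite{Segers}. Extensions to classes of functions and to weights in the copula argument are given in \cite{RWZ} and \cite{BBV}. For conditioning on a point $\Z=\bz$, see \cite{VOG,PS}.

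Derumigny and Fermanian \cite[Theorems 3 and 5]{DF20} proved that $\sqrt n(\hat C_n-C)(\cdot|A)$ has a Gaussian limit under Segers' condition, jointly for finitely many sets $A$. The published version \cite{DF22} of their paper is the closest work to ours. It gives sufficient conditions for convergence over general families of events with nonzero probabilities, and it treats data-driven events. Large families matter because the event of interest is often found by a search, such as a decision tree \cite{DFM} or a scan of stress scenarios, and such searches visit events of small probability.

It is therefore natural to ask exactly how rich the family, and how rare its members, may be. We are not aware of an earlier necessary condition or lower bound for this problem. The delta method does not provide one. Over a large family the estimated margins need not converge uniformly, and passing to ranks cancels part of the sampling error. One has to rule out that it cancels the part responsible for the divergence.

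Section~\ref{sec:weak} answers the question. For any family $\Ac$ and any weights $w(A)$, Theorem~\ref{thm:size} bounds the uniform weighted error above and below by the Rademacher complexity of $\{w(A)\1_A:A\in\Ac\}$. Theorem~\ref{thm:main}, our main result, shows that weak convergence holds exactly when this class is Donsker and bounded in $L^2$. Both results assume a uniform version of Segers' condition, which for finite families is the hypothesis of \cite{DF20}. They use no entropy condition and no lower bound on $p_A$, and they allow $\Z=\X$. Theorem~\ref{thm:rare} deals with families that change with $n$. Section~\ref{sec:boot} validates the bootstrap, and Section~\ref{sec:appl} derives sharp results for several families of stress scenarios. The proofs are in the appendix.

\section{Weak convergence over families of conditioning subsets}\label{sec:weak}

\subsection{The size of the uniform error}

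Let $\Y_i=(\X_i,\Z_i)$, $i\ge1$, be i.i.d.\ with law $P$. We write $\Gb_n$ for their empirical process, $\|\cdot\|_2$ for the norm of $L^2(P)$ and $|\cdot|$ for the maximum norm of a vector. Let $\Ac$ be a countable family of Borel sets with $p_A>0$ and continuous margins $F_k(\cdot|A)$. Put $n_A:=\sum_{i\le n}\1(\Z_i\in A)$ and $\hat p_A:=n_A/n$, and let $F_{n,k}(\cdot|A)$ be the empirical distribution function of those $X_{i,k}$ for which $\Z_i\in A$. Then
$$\hat C_n(\bu|A):=\frac1{n_A}\sum_{i=1}^n\1\big(\Z_i\in A,\ F_{n,k}(X_{i,k}|A)\le u_k\text{ for all }k\big),$$
with $\hat C_n:=0$ if $n_A=0$. Given a weight $w:\Ac\to(0,\infty)$, we study
$$\Cb_n(\bu,A):=\sqrt n\,w(A)\,\hat p_A\,\big\{\hat C_n(\bu|A)-C(\bu|A)\big\},\qquad(\bu,A)\in[0,1]^p\times\Ac .$$
For $w(A)=1/p_A$ this is the process of \cite{DF20} multiplied by $\hat p_A/p_A$. Countability only serves measurability. If $\1_{A_j}\to\1_A$ pointwise and $w(A_j)\to w(A)$, then $\Cb_n(\cdot,A_j)\to\Cb_n(\cdot,A)$ uniformly. Thus nothing is lost by restricting boxes, say, to rational ones.

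Set $f_A(\bz):=w(A)\1(\bz\in A)$ and $\Fc:=\{f_A:A\in\Ac\}$, so that $\|f_A\|_2^2=w(A)^2p_A$. With independent Rademacher signs $\eps_i$, define
$$M_n:=\sqrt n\,\sup_{\bu,A}|\Cb_n(\bu,A)|,\qquad R_n=R_n(\Fc):=\Eb_\eps\sup_{f\in\Fc}\Big|\sum_{i=1}^n\eps_if(\Z_i)\Big| .$$
The Rademacher complexity $R_n$ depends on the covariates only.

Call a copula $C$ \emph{regular} if, for each $k$, the derivative $\partial_kC$ exists and is continuous on $\{\bu\in[0,1]^p:0<u_k<1\}$. This is the assumption of \cite{Segers,DF20}. We set $\partial_kC(\bu):=0$ if $u_k\in\{0,1\}$, so that $0\le\partial_kC\le1$ everywhere. Let
$$\omega_C(\eta,t):=\max_k\,\sup\big\{|\partial_kC(\bu)-\partial_kC(\bv)|:\ |\bu-\bv|\le t,\ u_k,v_k\in[\eta,1-\eta]\big\}.$$
A set $\Kc$ of regular copulas is \emph{equi-regular} if $\sup_{C\in\Kc}\omega_C(\eta,t)\to0$ as $t\to0$, for each $\eta\in(0,1/2)$.

\begin{cond}\label{cond:reg}
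The copulas $C(\cdot|A)$, $A\in\Ac$, belong to an equi-regular set $\Kc$.
\end{cond}

Every finite set of regular copulas is equi-regular. Condition~\ref{cond:reg} does not restrict the richness of $\Ac$. For example, it holds for \emph{every} family if the conditional densities of $\X$ given $\Z=\bz$ are supported on $[0,1]^p$, equicontinuous there, and bounded below by a positive constant. Indeed, the densities given $\Z\in A$ inherit these properties, and $\partial_kC(\bu|A)=\partial_kF(\bx|A)/F_k'(x_k|A)$ at $x_j=F_j^{-1}(u_j|A)$. After an affine rescaling, the same argument applies when $\Ac$ consists of boxes and $\Z=\X$ has a continuous positive density on $[0,1]^p$.

\begin{thm}\label{thm:size}
Let $n\ge1$, $\Ac$ and $w$ be arbitrary.
\begin{enumerate}[(i)]
\item Without any smoothness assumption, $\Eb M_n\le(p+1)2^{p+2}\,\Eb R_n$.
\item Under Condition~\ref{cond:reg}, there is a constant $c>0$, depending only on $\Kc$, such that
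$$\Pb(M_n>ct)\ge c\,\Pb(R_n>t)\quad\text{for all }t>0.$$
In particular, $\Eb M_n\ge c^2\,\Eb R_n$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{pf:size}. The lower bound holds for each individual law $P$ satisfying Condition~\ref{cond:reg}, even when the relevant events contain only a few observations.

\subsection{A fixed family of subsets}

The influence function of the empirical copula at $\bu$ is
$$\varphi^C_\bu(\bv):=\1(\bv\le\bu)-C(\bu)-\sum_{k=1}^p\partial_kC(\bu)\{\1(v_k\le u_k)-u_k\}.$$
Write $\U^A(\bx):=(F_k(x_k|A))_{k\le p}$ and define
$$h_{\bu,A}(\bx,\bz):=f_A(\bz)\,\varphi_\bu^{C(\cdot|A)}\big(\U^A(\bx)\big),\qquad\Lb_n(\bu,A):=\Gb_nh_{\bu,A}.$$
The functions $h_{\bu,A}$ are centered and satisfy $|h_{\bu,A}|\le(p+1)f_A$.

\begin{thm}\label{thm:main}
Under Condition~\ref{cond:reg}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Cb_n$ converges weakly in $\ell^\infty([0,1]^p\times\Ac)$ to a tight limit.
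\item $\Fc$ is $P$-Donsker and $\sup_{A\in\Ac}w(A)^2p_A<\infty$.
\end{enumerate}
In that case $\sup|\Cb_n-\Lb_n|\to0$ in probability, and the limit $\Cb_\infty$ is the centered Gaussian process with covariance $P(h_{\bu,A}h_{\bv,B})$.

These conclusions and (i) still follow from (ii) if Condition~\ref{cond:reg} holds only for each of the subfamilies $\{A\in\Ac:p_A\ge\delta\}$, $\delta>0$.
\end{thm}

For the normalization used in \cite{DF20}, the theorem takes the following form. Both results are proved in Section~\ref{pf:main}.

\begin{cor}\label{cor:plain}
Under Condition~\ref{cond:reg}, the process $\sqrt n(\hat C_n-C)(\bu|A)$ converges weakly in $\ell^\infty([0,1]^p\times\Ac)$ to a tight limit if and only if $\inf_Ap_A>0$ and $\{\1_A:A\in\Ac\}$ is Donsker for the law of $\Z$.
\end{cor}

The ``if'' half of the corollary contains Theorems 3 and 5 of \cite{DF20}. It is a statement of the kind obtained in \cite{DF22}, and we claim no novelty for it. The ``only if'' half shows that weights are unavoidable once the family contains arbitrarily rare events.

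\begin{rem}
Condition~\ref{cond:reg} cannot simply be removed. If $\X$ is comonotone and $w=1$, then $M_n\le1$ for every family, so Theorem~\ref{thm:size}(ii) and the implication (i)$\Rightarrow$(ii) fail.

Regularity of each copula separately does not give (ii)$\Rightarrow$(i) either. Let $\Z$ be uniform on $[0,1]^2$ and $X_1=Z_1$. Given $\Z$, let $X_2$ have density $1+\beta(Z_1)(x-1/2)$ on $[0,1]$, where $\beta$ is continuous, nondecreasing, equal to $-1$ on $[0,1/3]$ and equal to $1$ on $[2/3,1]$. The sets $A_j=\{z_1\notin(1/3,2/3)\}\cup\{z_2\le1/j\}$ are nested, have probability at least $2/3$ and have regular copulas. Their intersection $A$ has the copula $u_1u_2+\frac12\min(u_1,1-u_1)u_2(1-u_2)$. Take $w=1$. Convergence over $\{A_j\}$ would force a centered Gaussian limit for $\Cb_n((\frac12,\frac12),A)$. Because of the kink at $u_1=1/2$, that limit is instead of the form $N-|N'|$, with $N,N'$ centered Gaussian and $N'\ne0$.
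\end{rem}

\subsection{Families of rare subsets}

To view rare events at their own scale, we let the countable family $\Ac_n$ and the weight $w_n$ depend on $n$, and keep the notation $f_A$, $\Cb_n$, $\Lb_n$. Put $\Fc_n:=\{f_A:A\in\Ac_n\}\cup\{0\}$ and $\Ac_n(\delta):=\{A\in\Ac_n:\|f_A\|_2\ge\delta\}$.

\begin{cond}\label{cond:array}
\begin{enumerate}[(a)]
\item The classes $\Fc_n$ are uniformly bounded in $L^2(P)$. For each $\delta>0$, their $\delta$-covering numbers in $L^2(P)$ are bounded in $n$.
\item As $\delta\to0$,
$$\gamma(\delta):=\limsup_nn^{-1/2}\,\Eb R_n\big(\{f-f':f,f'\in\Fc_n,\ \|f-f'\|_2\le\delta\}\big)\longrightarrow0.$$
\item For each $\delta>0$, $\inf\{np_A:A\in\Ac_n(\delta)\}\to\infty$.
\item For each $\delta>0$, the set $\{C(\cdot|A):A\in\Ac_n(\delta),\ n\ge1\}$ is equi-regular.
\end{enumerate}
\end{cond}

\begin{thm}\label{thm:rare}
Under Condition~\ref{cond:array}, $\sup_{\bu\in[0,1]^p,\,A\in\Ac_n}|\Cb_n(\bu,A)-\Lb_n(\bu,A)|\to0$ in probability.
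\end{thm}

The proof is in Section~\ref{pf:rare}. As an example, let the $\Ac_n$ be VC classes of bounded index, consisting of subsets of events $B_n$ with $np_{B_n}\to\infty$, and let $w_n=p_{B_n}^{-1/2}$. Then (a) follows from \cite[Theorem 2.6.7]{VW}, (b) follows from \cite[Theorem 2.1]{VW11}, and (c) holds because $p_A\ge\delta^2p_{B_n}$ on $\Ac_n(\delta)$. So, under (d), the linearization is valid at the rate $(np_{B_n})^{1/2}$, however slowly this rate diverges.

\section{Bootstrap approximations}\label{sec:boot}

We return to a fixed family and use the exchangeable weights of \cite{PW} and \cite[Section 3.6]{VW}, normalized to have sum $n$.

\begin{cond}\label{cond:boot}
The vector $(W_{n,1},\dots,W_{n,n})$ is nonnegative, exchangeable and independent of the data, and its sum is $n$. Moreover, $\sup_n\int_0^\infty\Pb(|W_{n,1}-1|>t)^{1/2}dt<\infty$, $n^{-1/2}\Eb\max_i|W_{n,i}-1|\to0$, and $n^{-1}\sum_i(W_{n,i}-1)^2\to1$ in probability.
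\end{cond}

Let $\hat p_A^*$ and $\hat C_n^*$ be computed like $\hat p_A$ and $\hat C_n$, margins included, after giving mass $W_{n,i}$ to the $i$-th observation. Multinomial weights yield Efron's bootstrap. Set
$$\Cb_n^*(\bu,A):=\sqrt n\,w(A)\,\hat p_A^*\,\big\{\hat C_n^*(\bu|A)-\hat C_n(\bu|A)\big\}.$$
Let $BL_1$ be the set of $1$-Lipschitz maps from $\ell^\infty([0,1]^p\times\Ac)$ to $[-1,1]$.

\begin{thm}\label{thm:boot}
Assume Conditions~\ref{cond:reg} and~\ref{cond:boot}. If $\Cb_n$ converges weakly to a tight limit $\Cb_\infty$, then
$$\sup_{\Phi\in BL_1}\big|\Eb_W\Phi(\Cb_n^*)-\Eb\Phi(\Cb_\infty)\big|\longrightarrow0\quad\text{in outer probability.}$$
\end{thm}

The proof is in Section~\ref{pf:boot}. In \cite{DF20}, the exchangeable scheme requires estimated derivatives, and Efron's scheme is justified for copulas that are continuously differentiable on the closed cube. Neither is needed here. For a single copula, this also follows from the Hadamard differentiability proved in \cite{BV}.

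The theorem yields inference after selection. The process $\Cb_\infty$ is not identically zero, by Lemma~\ref{lem:nondeg} below, so its supremum norm has a continuous distribution function \cite{Tsirelson}. Suppose that $w$ is known, and let $q_n^*$ be the conditional $(1-\alpha)$-quantile of $\sup|\Cb_n^*|$. With probability tending to $1-\alpha$,
$$\sup_\bu|\hat C_n(\bu|A)-C(\bu|A)|\le\frac{q_n^*}{\sqrt n\,w(A)\,\hat p_A}\qquad\text{for all }A\in\Ac .$$
The band therefore applies to a member of $\Ac$ chosen from the same data by any rule, whether or not that choice stabilizes.

\section{Application to stress scenarios}\label{sec:appl}

Condition~\ref{cond:reg} is assumed throughout this section.

\subsection{Exceedances of one risk factor}

Let $q=1$, let $Z$ have a continuous distribution function $H$, and put $A_t:=\{z:H(z)>1-t\}$ for rational $t\in(0,1]$. Let $\kappa$ be positive, continuous and nondecreasing on $(0,1]$.

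\begin{cor}
The process $(\bu,t)\mapsto\sqrt n\,\hat p_{A_t}(\hat C_n-C)(\bu|A_t)/\kappa(t)$ converges weakly to a tight limit if and only if
\begin{equation}\label{eq:COR}
\int_0^1\frac1t\exp\Big(-\lambda\frac{\kappa(t)^2}t\Big)\,dt<\infty\qquad\text{for every }\lambda>0 .
\end{equation}
\end{cor}

\begin{proof}
By the Chibisov--O'Reilly theorem \cite{CCHM,Dudley}, the class $\{\1_{A_t}/\kappa(t)\}$ is Donsker if and only if \eqref{eq:COR} holds. The integral over $[t/2,t]$ is at least $(\log2)\exp(-2\lambda\kappa(t)^2/t)$. Hence \eqref{eq:COR} also implies $\sup_tt/\kappa(t)^2<\infty$, and Theorem~\ref{thm:main} applies.
\end{proof}

If $\kappa(t)=\sqrt t\,(\log\log(1/t))^\beta$ near zero, convergence holds exactly when $\beta>1/2$.

\subsection{Convex and monotone scenarios for two risk factors}

Let $\Z$ be uniform on $[0,1]^2$ and $w=1$. The convex sets form a Donsker class \cite{Bolthausen}. So $\Cb_n$ converges, and can be bootstrapped, over all convex polygons with rational vertices and positive area, however small. By continuous mapping, the same holds for the process $\int\Cb_n(\bu,A)\,d\bu$ of conditional Spearman-type coefficients.

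Now let $\Ac$ consist of the finite unions of upper quadrants with rational corners in $[0,1)^2$. These scenarios are preserved when either factor increases. The up-right matching theorem \cite{Shor,RT,LS} says that $\Eb\sup_A|n_A-np_A|$ is of exact order $\sqrt n(\log n)^{3/4}$. By symmetrization, so is $\Eb R_n$. Theorem~\ref{thm:size} then gives the exact rate
$$\Eb\sup_{\bu,A}\hat p_A\,|\hat C_n(\bu|A)-C(\bu|A)|\asymp n^{-1/2}(\log n)^{3/4}.$$
This family is not Donsker, so $\Cb_n$ has no tight limit, however smooth the copulas are.

\section{Conclusion}

For equi-regular conditional copulas, uniform estimation over a family of events is governed by the weighted indicators of those events. They determine the order of the error at each sample size, and they determine whether a Gaussian limit exists. The known criteria for set-indexed empirical processes thus carry over to conditional copulas in both directions. We have not identified the weakest smoothness assumption under which this equivalence holds. Our lower bound uses the exchangeability of the observations, and its extension to time series remains open.

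\appendix
\section{Proofs}

\subsection{Preliminary lemmas}

For $\bt\in[-\infty,\infty]^p$ write $\1_\bt(\bx):=\1(\bx\le\bt)$. For a class $\Hc$ of functions of $\bz$, let $\Hc^\times:=\{h\1_\bt:h\in\Hc,\ \bt\in[-\infty,\infty]^p\}$. The first lemma is the classical multiparameter L\'evy inequality (cf.\ \cite{Wichura}), combined with symmetrization.

\begin{lemma}\label{lem:levy}
Let $\Hc$ be a countable class of square integrable functions of $\bz$. Then $R_n(\Hc^\times)\le2^pR_n(\Hc)$, and
\begin{align}
\Eb\sup_{\Hc^\times}|\Gb_n|&\le2^{p+1}n^{-1/2}\,\Eb R_n(\Hc),\label{eq:levyE}\\
\Pb\Big(\sup_{\Hc^\times}|\Gb_n|>t\Big)&\le4\,\Eb\min\Big\{1,\frac{2^{p+2}R_n(\Hc)}{t\sqrt n}\Big\}\qquad\text{if }t>3\sup_{\Hc}\|h\|_2.\label{eq:levyP}
\end{align}
\end{lemma}

\begin{proof}
By monotone convergence, we may take $\Hc$ finite. Order the observations by $X_{i,p}$. The supremum over $t_p$ is then bounded by the largest norm of a partial sum of the vectors
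$$\eps_i\big(h(\Z_i)\1(X_{i,k}\le t_k\text{ for }k<p)\big)_{h,t_1,\dots,t_{p-1}},$$
which are independent and symmetric given the data. L\'evy's inequality \cite[Proposition 2.3]{LT} removes this supremum at the cost of a factor $2$. Repeat for the other coordinates. The two displays follow from \cite[Lemmas 2.3.1 and 2.3.7]{VW} and Markov's inequality for the signs.
\end{proof}

Let $g_{\bu,A}(\bx,\bz):=f_A(\bz)\1(\U^A(\bx)\le\bu)$. This function belongs to $\Fc^\times$ because the margins are continuous. The process with known margins is
$$\Bb_n(\bu,A):=\Gb_ng_{\bu,A}-C(\bu|A)\,\Gb_nf_A=\frac{w(A)}{\sqrt n}\sum_{i\le n:\,\Z_i\in A}\big\{\1(\U^A(\X_i)\le\bu)-C(\bu|A)\big\}.$$
Let $\bu^{(k)}$ denote $\bu$ with all coordinates but the $k$-th replaced by $1$. Then
\begin{gather}
\Lb_n(\bu,A)=\Bb_n(\bu,A)-\sum_k\partial_kC(\bu|A)\,\Bb_n(\bu^{(k)},A),\label{eq:LB}\\
\|g_{\bu,A}-g_{\bv,A}\|_2^2\le p\,|\bu-\bv|\,\|f_A\|_2^2.\label{eq:gL2}
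\end{gather}

The next lemma is a deterministic form of the argument in \cite[Proposition 3.1]{Segers}. Write $\osc(E,t):=\sup_{|\bu-\bv|\le t}|E(\bu)-E(\bv)|$.

\begin{lemma}\label{lem:det}
Let $\mu$ be a finitely supported positive measure on $(0,1)^p$ of mass $m>0$, let $G_k$ be the marginal distribution functions of $\mu/m$, and let $C$ be a copula. Put
$$E(\bu):=\mu([\mathbf 0,\bu])-mC(\bu),\qquad\Delta(\bu):=\mu\{\bv:G_k(v_k)\le u_k\ \forall k\}-mC(\bu),$$
and $e:=\|E\|_\infty/m$. Then $\|\Delta\|_\infty\le(p+1)\|E\|_\infty$. If $C$ is regular and $e\le\eta<1/4$, then for all $\bu$,
$$\Big|\Delta(\bu)-E(\bu)+\sum_k\partial_kC(\bu)E(\bu^{(k)})\Big|\le(3p+1)\osc(E,2\eta)+p\,\omega_C(\eta,e)\|E\|_\infty .$$
\end{lemma}

\begin{proof}
We have $|G_k(t)-t|\le e$. Thus the interval $T_k:=\{t\in[0,1]:G_k(t)\le u_k\}$ contains $(u_k-e)_+$ and lies in $[0,u_k+e]$. Let $v_k$ be the largest among $(u_k-e)_+$ and the atoms of $G_k$ in $T_k$. Then $|\bv-\bu|\le e$ and
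$$\Delta(\bu)=E(\bv)+m\{C(\bv)-C(\bu)\}.$$
The first claim follows because $|C(\bv)-C(\bu)|\le pe$.

For the second claim, put $O:=\osc(E,2\eta)$, so that $|E(\bv)-E(\bu)|\le O$. The number $m\{u_k-G_k(v_k)\}$ lies between $0$ and the largest jump of $mG_k$, which is at most $O$. Since $m\{G_k(v_k)-v_k\}=E(\bv^{(k)})$, we get
$$|m(v_k-u_k)+E(\bu^{(k)})|\le2O.$$
Changing one coordinate at a time gives $C(\bv)-C(\bu)=\sum_k\partial_kC(\bt_k)(v_k-u_k)$ with $|\bt_k-\bu|\le e$. It remains to bound $|\partial_kC(\bt_k)-\partial_kC(\bu)|\,|E(\bu^{(k)})|$. If $u_k\in[2\eta,1-2\eta]$, this is at most $\omega_C(\eta,e)\|E\|_\infty$. Otherwise it is at most $O$, because $E(\bu^{(k)})$ vanishes at $u_k=0$ and at $u_k=1$.
\end{proof}

We shall apply the lemma to $C=C(\cdot|A)$ and $\mu=n^{-1/2}\sum_if_A(\Z_i)\delta_{\U^A(\X_i)}$. Almost surely, $E=\Bb_n(\cdot,A)$ and $\Delta=\Cb_n(\cdot,A)$. Together with \eqref{eq:LB}, this gives
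\begin{equation}\label{eq:dom}
\max\big\{\|\Cb_n(\cdot,A)\|_\infty,\|\Lb_n(\cdot,A)\|_\infty\big\}\le(p+1)\|\Bb_n(\cdot,A)\|_\infty,
\end{equation}
which is trivially true when $n_A=0$. The ratio $e$ becomes
\begin{equation}\label{eq:eA}
e_A=\frac{\|\Bb_n(\cdot,A)\|_\infty}{\|f_A\|_2\sqrt{np_A}+\Gb_nf_A}.
\end{equation}

In Theorem~\ref{thm:size}(ii), and in the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:main}, we may set $u_3=\dots=u_p=1$ and so assume $p=2$. We do this for the rest of the subsection. The following lemma says that, for a regular copula, no observation has zero influence.

\begin{lemma}\label{lem:nondeg}
Let $\Kc$ be an equi-regular set of bivariate copulas. There are a finite set $J\subset(0,1)^2$ and a number $a\in(0,1]$ with the following property. For every $C\in\Kc$, some combination $\psi^C=\sum_{\bu\in J}\lambda^C_\bu\varphi^C_\bu$ with $\sum_\bu|\lambda^C_\bu|\le1$ satisfies
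$$a\le|\psi^C(\bv)|\le3\qquad\text{for all }\bv\in[0,1]^2.$$
\end{lemma}

\begin{proof}
Fix a regular $C$ and a point $\bv\in[0,1]^2$. We first show that $\varphi^C_\bu(\bv)\ne0$ for some $\bu\in(0,1)^2$ with $u_1\ne v_1$ and $u_2\ne v_2$. Suppose not.

If $0<v_1<1$, let $u_1$ tend to $v_1$ from both sides and subtract the two limits. This gives $\partial_1C(v_1,u_2)=\1(v_2\le u_2)$ for all $u_2\in(0,1)\setminus\{v_2\}$. But $\partial_1C(v_1,\cdot)$ is continuous on $[0,1]$ and goes from $0$ to $1$, a contradiction. The case $0<v_2<1$ is symmetric.

If $\bv$ is a corner, let $\bs:=(1,1)-\bv$. Then $\varphi^C_\bu(\bv)=0$ reads
$$C(\bu)-C(\bs)=\nabla C(\bu)\cdot(\bu-\bs),\qquad\bu\in(0,1)^2.$$
By this Euler equation, $C$ is affine on every segment issued from $\bs$, so it is determined by its boundary values. Hence $C(\bu)=\min(u_1,u_2)$ if $s_1=s_2$, and $C(\bu)=(u_1+u_2-1)_+$ otherwise. Neither copula is regular, which is again a contradiction.

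The uniform closure $\bar\Kc$ of $\Kc$ is compact. By the Arzel\`a--Ascoli theorem applied to the derivatives, its members are regular, and $C\mapsto\nabla C(\bu)$ is continuous on $\bar\Kc$ for each $\bu\in(0,1)^2$. So, for the point $\bu$ found above, the map $(C',\bv')\mapsto\varphi^{C'}_\bu(\bv')$ is bounded away from zero near $(C,\bv)$. By compactness of $\bar\Kc\times[0,1]^2$, there are a finite set $J$ and $a_0\in(0,1]$ such that $\max_{\bu\in J}|\varphi^C_\bu(\bv)|\ge a_0$ for all $C$ and $\bv$.

Fix $C$. As $\bv$ varies, the vector $(\varphi^C_\bu(\bv))_{\bu\in J}$ takes at most $N:=(|J|+1)^2$ values. Draw $\lambda$ uniformly from $[-1/|J|,1/|J|]^J$. Its scalar product with any one of these values lies in $(-a,a)$ with probability at most $a|J|/a_0$. For $a:=a_0/(2N|J|)$, some $\lambda$ avoids all of these events. The upper bound holds because $|\varphi^C_\bu|\le3$.
\end{proof}

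Write $\psi_A:=\psi^{C(\cdot|A)}$ and $\Lambda:=6/a$. Let $\tilde w(A)$ be the integer power of $\Lambda$ such that $\tilde w(A)\le w(A)<\Lambda\tilde w(A)$. Let $\chi$ be the even function with $\chi(0)=0$ that equals $\Lambda^j$ on $[a\Lambda^j,3\Lambda^j]$ and is affine on $[3\Lambda^j,6\Lambda^j]$, for every $j\in\mathbb Z$. Then $\chi$ is $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:chi}
\chi\big(\tilde w(A)\psi_A(\bv)\big)=\tilde w(A)\qquad\text{for all }A\text{ and }\bv .
\end{equation}
Thus a single Lipschitz map recovers all the weighted indicators from the influence functions.

Finally, set $\varpi(0):=0$ and
$$\varpi(t):=\sup\Big\{\frac{|C(\bv)-C(\bu)-\nabla C(\bu)\cdot(\bv-\bu)|}{|\bv-\bu|}:\ C\in\Kc,\ \bu\in J,\ 0<|\bv-\bu|\le t\Big\}.$$
This function is nondecreasing and bounded by $4$, and it tends to $0$ as $t\to0$.

\begin{lemma}\label{lem:rank}
Let $\V_1,\dots,\V_m\in[0,1]^2$ have empirical margins $G_1,G_2$ and empirical copula $\hat C$. For $C\in\Kc$ and $\bu\in J$, put $\hat\bu:=(G_1(u_1),G_2(u_2))$. Then
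$$\Big|m(\hat C-C)(\hat\bu)-\sum_{i=1}^m\varphi^C_\bu(\V_i)\Big|\le m\,|\hat\bu-\bu|\;\varpi(|\hat\bu-\bu|).$$
\end{lemma}

\begin{proof}
We have $G_k(V_{i,k})\le G_k(u_k)$ if and only if $V_{i,k}\le u_k$. Hence $m\hat C(\hat\bu)=\sum_i\1(\V_i\le\bu)$, and the left side equals $m|C(\hat\bu)-C(\bu)-\nabla C(\bu)\cdot(\hat\bu-\bu)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}\label{pf:size}

Part (i) follows from \eqref{eq:dom}, the bound $|\Bb_n|\le2\sup_{\Fc^\times}|\Gb_n|$, and \eqref{eq:levyE}.

For part (ii), we draw the sample as a random half of $2n$ observations. Step 1 shows that the linear term is large for some event. For that event, the margins may be too far off for a Taylor expansion. Step 3 therefore partially redraws the half-sample. This multiplies the linear term by a small factor $\theta$, but the remainder by $o(\theta)$. Step 2 covers the case in which the noise created by the redrawing would dominate.

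Take $p=2$. By monotone convergence, we may assume that $\Ac$ is finite. All constants below depend only on $\Kc$. Condition on $\Y_1,\dots,\Y_{2n}$. Put $N_A:=\{i\le2n:\Z_i\in A\}$ and $m_A:=|N_A|$, and discard the sets with $m_A=0$. Almost surely, no coordinate of the $\X_i$ has ties within any $N_A$. For $\Bc\subset\Ac$ let $r(\Bc):=R_{2n}(\{f_A:A\in\Bc\})$, and put $r:=r(\Ac)$. By Jensen's inequality, $r\ge R_n$.

Let $I$ be a uniformly distributed subset of size $n$ of $\{1,\dots,2n\}$, and let $M(I)$ be the statistic $M_n$ computed from $(\Y_i)_{i\in I}$. Unconditionally, $M(I)$ has the law of $M_n$. It is therefore enough to prove that, given the $2n$ observations,
\begin{equation}\label{eq:goal}
\Pb\big(M(I)\ge cr\big)\ge c.
\end{equation}
We may assume $r>0$. To generate $I$, split the indices uniformly at random into ordered pairs $(i_j,i_j')$, $j\le n$. Then keep $i_j$ if $\eps_j=1$ and $i_j'$ if $\eps_j=-1$. For any numbers or vectors $y_i$,
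\begin{equation}\label{eq:half}
\sum_{i\in I}y_i=\frac12\sum_{i\le2n}y_i+\frac12\sum_{j\le n}\eps_j(y_{i_j}-y_{i_j'}).
\end{equation}

For $i\in N_A$, let $\V^A_i$ be the vector of ranks of $\X_i$ within $N_A$, divided by $m_A$. Define $n_A(I):=|I\cap N_A|$ and
$$S_A(I):=\sum_{i\in I\cap N_A}\psi_A(\V_i^A),\qquad b_A(I):=\max_{\bu\in J,\ k\le2}\Big|\sum_{i\in I\cap N_A}\{\1(V^A_{i,k}\le u_k)-u_k\}\Big| .$$
When taken over all of $N_A$, each sum in $b_A$ equals $\lfloor m_Au_k\rfloor-m_Au_k$, whose modulus is at most $1$. The points $\V_i^A$ and $\X_i$, $i\in I\cap N_A$, have the same empirical copula. So, whenever $n_A(I)\ge1$, Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:star}
M(I)\ge w(A)\Big\{|S_A(I)|-b_A(I)\,\varpi\Big(\frac{b_A(I)}{n_A(I)}\Big)\Big\}.
\end{equation}

\medskip\noindent\emph{Step 1. There are constants $c_1,K_1>0$ such that, for every nonempty $\Bc\subset\Ac$,}
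\begin{equation}\label{eq:step1}
\Pb\Big(\max_{A\in\Bc}w(A)|S_A(I)|\ge c_1r(\Bc),\ \ \max_{A\in\Bc}w(A)b_A(I)\le K_1r(\Bc)\Big)\ge c_1 .
\end{equation}

Let $L$ and $L'$ be the two maxima. Let $\xi_i\in\ell^\infty(\Bc)$ have $A$-th coordinate $w(A)\psi_A(\V_i^A)$ if $i\in N_A$, and $0$ otherwise. Thus $L=\|\sum_{i\in I}\xi_i\|$. By \eqref{eq:chi} and the contraction principle \cite[Theorem 4.12]{LT},
$$r(\Bc)\le2\Lambda^2\,\Eb\Big\|\sum_{i\le2n}\eps_i\xi_i\Big\| .$$
Let $T_k$ be the sum of the first $k$ vectors $\xi_i$ in a uniformly random order, and put $T:=T_{2n}$. Both $T_n$ and $T-T_n$ have expected norm $\Eb L$, so $\|T\|\le2\Eb L$. For $k\le n$,
$$\Eb[T_n\,|\,T_k]=\frac{nT_k+(n-k)T}{2n-k},\qquad\text{whence}\qquad\Eb\|T_k\|\le2\Eb L+\|T\|\le4\Eb L .$$
For $k>n$, passing to the complement gives $\Eb\|T_k\|\le6\Eb L$. Conditioning on the number of positive signs, we obtain $\Eb\|\sum\eps_i\xi_i\|\le10\Eb L$. Hence
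\begin{equation}\label{eq:EL}
r(\Bc)\le20\Lambda^2\,\Eb L .
\end{equation}

Next, let
$$Q:=\max_{A\in\Bc}\sup_\bt\Big|\sum_{j\le n}\eps_j\big\{(f_A\1_\bt)(\Y_{i_j})-(f_A\1_\bt)(\Y_{i'_j})\big\}\Big| .$$
Given the pairs, Lemma~\ref{lem:levy} yields $\Eb_\eps Q\le8r(\Bc)$. The Khintchine--Kahane inequality \cite[Theorem 4.7]{LT} then yields $(\Eb Q^2)^{1/2}\le Kr(\Bc)$ with an absolute constant $K$. On $N_A$, the map $i\mapsto\psi_A(\V^A_i)$ is a combination of maps $i\mapsto\1_\bt(\X_i)$ whose coefficients have absolute sum at most $5$. For the summands in $b_A$, the corresponding bound is $2$. Also $w(A)\le r(\Bc)$ for $A\in\Bc$. Therefore \eqref{eq:half} gives
$$L\le\tfrac12\|T\|+\tfrac52Q,\qquad L'\le\tfrac12r(\Bc)+Q .$$
With \eqref{eq:EL}, the first bound shows that $\Eb L^2$ is at most a constant times $(\Eb L)^2$. By the Paley--Zygmund inequality, $\Pb(L\ge\Eb L/2)$ is at least a constant $c_0>0$. By the second bound and Markov's inequality, $\Pb(L'>K_1r(\Bc))\le c_0/2$ for a large enough constant $K_1$. These two facts and \eqref{eq:EL} prove \eqref{eq:step1}.

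\medskip\noindent\emph{Step 2. Let $\sigma:=\max_Aw(A)\sqrt{m_A}$. There is a constant $c_2>0$ such that $\Pb(M(I)\ge c_2\sigma)\ge c_2$.}

Let $A$ attain the maximum and write $m:=m_A$. By Khintchine's inequality, $\sigma/2\le r(\{A\})\le\sigma$. The variable $n_A(I)$ is hypergeometric, with mean $m/2$ and variance at most $m/4$. Hence $\Pb(n_A(I)<m/4)\le4/m$. By \eqref{eq:star} and \eqref{eq:step1} with $\Bc=\{A\}$, we have, with probability at least $c_1-4/m$,
$$M(I)\ge\sigma\big\{c_1/2-K_1\varpi(4K_1/\sqrt m)\big\}.$$
This proves the claim when $m$ exceeds a constant $m_0$. Suppose that $m\le m_0$. With probability at least $1/2$, we have $\nu:=n_A(I)\ge1$. Evaluating the error at the points $(u,1)$ then gives
$$M(I)\ge w(A)\sup_u\big|\lfloor\nu u\rfloor-\nu u\big|=w(A)\ge\sigma/\sqrt{m_0}.$$

\medskip\noindent\emph{Step 3. Proof of \eqref{eq:goal}.}

Fix $\theta\in(0,1/4]$ with $K_1\varpi(8\theta)\le c_1/2$, and let $D$ be a large constant, specified below. If $r\le D\sigma$, then \eqref{eq:goal} follows from Step 2. So assume that $r>D\sigma$.

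Let $\zeta_j$ be i.i.d.\ signs with mean $\theta$, independent of everything else. Let $I^+$ be the half-sample defined by the same pairs and the signs $\eps_j\zeta_j$, and let $I^-$ be its complement. Each of $I^+$ and $I^-$ has the law of $I$.

Fix pairs and signs $\eps_j$ for which the event in \eqref{eq:step1} occurs with $\Bc=\Ac$. Choose $A$ with $w(A)|S_A(I)|\ge c_1r$, and write $m:=m_A$. Since $|S_A(I)|\le3m$ and $r>Dw(A)\sqrt m$,
\begin{equation}\label{eq:mlarge}
\sqrt m\ge c_1D/3 .
\end{equation}
Let $(y_i)$ vanish outside $N_A$, with $|y_i|\le3$ and total sum $y_\bullet$. By \eqref{eq:half},
$$\sum_{i\in I^\pm}y_i=\frac{y_\bullet}2\pm\theta\Big(\sum_{i\in I}y_i-\frac{y_\bullet}2\Big)\pm\frac12\sum_j(\zeta_j-\theta)\eps_j(y_{i_j}-y_{i_j'}).$$
With respect to $\zeta$, the last term is centered and has variance at most $9m/2$. Apply this to the $2|J|+2$ sums that define $S_A$, $b_A$ and $n_A$. Put $K_2:=3(2|J|+2)^{1/2}$. By Chebyshev's inequality, with $\zeta$-probability at least $1/2$, all the corresponding last terms have modulus at most $K_2\sqrt m$. On that event,
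\begin{gather*}
\max_\pm|S_A(I^\pm)|\ge\theta|S_A(I)|-K_2\sqrt m,\\
b_A(I^\pm)\le\theta b_A(I)+1+K_2\sqrt m,\qquad n_A(I^\pm)\ge(1-\theta)m/2-K_2\sqrt m .
\end{gather*}
The first inequality uses $\max_\pm|x\pm\theta(s-x)|=|x|+\theta|s-x|\ge\theta|s|$.

By \eqref{eq:mlarge}, we can choose $D$ so large that $1+K_2\sqrt m\le\theta m/2$. Since $b_A(I)\le m$, we then have $b_A(I^\pm)\le2\theta m$ and $n_A(I^\pm)\ge m/4$. Now \eqref{eq:star} yields
\begin{align*}
\max_\pm M(I^\pm)&\ge\theta c_1r-K_2\sigma-\varpi(8\theta)\big\{\theta K_1r+(K_2+1)\sigma\big\}\\
&\ge\theta c_1r/2-(5K_2+4)\sigma\ \ge\ \theta c_1r/4,
\end{align*}
provided that also $D\ge4(5K_2+4)/(\theta c_1)$. The overall probability of this event is at least $c_1/2$. Thus $\Pb(M(I)\ge\theta c_1r/4)\ge c_1/4$, which proves \eqref{eq:goal}. Integrating the tail inequality in $t$ gives the bound on expectations. \qed

\subsection{Proof of Theorem~\ref{thm:rare}}\label{pf:rare}

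Put $\Gc_n:=\Fc_n^\times$. We first prove the following statement.
\begin{enumerate}[(P)]
\item For each $\tau>0$ there is an integer $N$ such that, for all large $n$, the class $\Gc_n$ has a partition into at most $N$ cells for which, with probability at least $1-\tau$, the oscillation of $\Gb_n$ on every cell is at most $\tau$.
\end{enumerate}

Choose $\delta$ with $2^{p+1}\gamma(\delta)<\tau^2/8$. Let $\Nc_n$ be a maximal subset of $\Fc_n$ that contains $0$ and whose points are more than $\delta$ apart. Its size is bounded, by (a). For $f\in\Fc_n$, pick $\pi f\in\Nc_n$ within distance $\delta$ of $f$. By \eqref{eq:levyE} and Markov's inequality, for large $n$,
$$\Pb\Big(\sup_{f,\bt}\big|\Gb_n\{(f-\pi f)\1_\bt\}\big|>\tau/4\Big)\le\tau/2 .$$

Consider a sequence of nonzero elements $f_{A_n}\in\Nc_n$. Outside a null set that does not depend on $\bt$, we have $f_{A_n}\1_\bt=g_{\bu,A_n}$ with $\bu=\U^{A_n}(\bt)$. The classes $\{g_{\bu,A_n}:\bu\in[0,1]^p\}$ are VC of bounded index and satisfy \eqref{eq:gL2}. Their envelopes $f_{A_n}$ are bounded in $L^2$, and they have sup-norm $\|f_{A_n}\|_2/\sqrt{p_{A_n}}=o(\sqrt n)$ by (c). The Lindeberg condition therefore holds, and \cite[Theorem 2.11.22]{VW} shows that $\bu\mapsto\Gb_ng_{\bu,A_n}$ is asymptotically tight.

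Finitely many such sequences exhaust the sets $\Nc_n\setminus\{0\}$. By \cite[Theorem 1.5.6]{VW}, there is a finite partition of $[0,1]^p$ on whose cells all these processes oscillate by at most $\tau/2$, with probability at least $1-\tau/2$ for large $n$. Group the functions $f\1_\bt$ according to $\pi f$ and, if $\pi f\ne0$, according to the cell of the corresponding $\bu$. This proves (P).

We deduce that, for every $\tau>0$,
\begin{equation}\label{eq:equi}
\sup_{\Gc_n}|\Gb_n|=O_P(1),\qquad\lim_{\delta\to0}\limsup_n\Pb\Big(\sup_{g,g'\in\Gc_n,\ \|g-g'\|_2\le\delta}|\Gb_n(g-g')|>\tau\Big)=0 .
\end{equation}
For the first assertion, pick one function in each cell and use (a). For the second, apply (P) with a tolerance $\tau'<\tau/3$. For each pair of cells containing two functions at distance at most $\delta$, fix two such functions. With probability at least $1-\tau'$, the supremum is at most $2\tau'$ plus the maximum of $N^2$ variables whose second moments are at most $\delta^2$. Let $\delta\to0$ and then $\tau'\to0$.

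We now bound $\Cb_n-\Lb_n$. If $A\notin\Ac_n(\delta)$, then \eqref{eq:dom} gives
$$\|(\Cb_n-\Lb_n)(\cdot,A)\|_\infty\le4(p+1)\sup\{|\Gb_ng|:g\in\Gc_n,\ \|g\|_2\le\delta\}.$$
Since $0\in\Gc_n$, the right side tends to $0$ in probability as $n\to\infty$ and then $\delta\to0$.

Fix $\delta$. By \eqref{eq:eA}, \eqref{eq:equi} and (c), we have $e_A\to0$ in probability, uniformly over $\Ac_n(\delta)$. For fixed $\eta\in(0,1/4)$, Lemma~\ref{lem:det} and (d) therefore give
$$\sup_{A\in\Ac_n(\delta)}\|(\Cb_n-\Lb_n)(\cdot,A)\|_\infty\le(3p+1)\sup_A\osc\big(\Bb_n(\cdot,A),2\eta\big)+o_P(1).$$
By \eqref{eq:gL2}, \eqref{eq:equi} and the Lipschitz property of copulas, the oscillation term tends to $0$ in probability as $n\to\infty$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:plain}}\label{pf:main}

Write $\Ac(\delta):=\{A\in\Ac:\|f_A\|_2\ge\delta\}$ and $\Gc:=(\Fc\cup\{0\})^\times$.

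\medskip\noindent\emph{Sufficiency.} We check Condition~\ref{cond:array} with $\Ac_n=\Ac$. A Donsker class that is bounded in $L^2$ is totally bounded in $L^2$, which gives (a). Its empirical process is asymptotically equicontinuous in mean \cite[Corollary 2.3.12]{VW}. Together with \cite[Lemma 2.3.6]{VW} and $|P(f-f')|\le\|f-f'\|_2$, this gives (b). Total boundedness makes the functions $f_A^2$ uniformly integrable, so $\inf\{p_A:A\in\Ac(\delta)\}>0$. This gives (c). It also gives (d), even under the weaker form of Condition~\ref{cond:reg} stated in the theorem.

Theorem~\ref{thm:rare} now yields $\sup|\Cb_n-\Lb_n|=o_P(1)$. By (P) and the central limit theorem, $\Gc$ is Donsker \cite[Theorems 1.5.4 and 1.5.6]{VW}. By \eqref{eq:LB}, we have $\Lb_n=\Gamma\Gb_n$ for a bounded linear map $\Gamma:\ell^\infty(\Gc)\to\ell^\infty([0,1]^p\times\Ac)$. Hence $\Cb_n$ converges to $\Cb_\infty:=\Gamma\Gb_P$, where $\Gb_P$ is the tight $P$-Brownian bridge on $\Gc$.

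\medskip\noindent\emph{Necessity.} Take $p=2$. The sufficiency part, applied to finite subfamilies, identifies the limit as the centered Gaussian process with covariance $P(h_{\bu,A}h_{\bv,B})$. Since this limit is tight, \cite[Example 1.5.10]{VW} gives two facts. The class $\{h_{\bu,A}\}$ is totally bounded in $L^2$, and $\Cb_n$ is asymptotically equicontinuous for the semimetric $\|h_{\bu,A}-h_{\bv,B}\|_2$.

Let $\Hc:=\{h_{\bu,A}:\bu\in J,\ A\in\Ac\}$. The functions $f_A\psi_A(\U^A)$ are combinations of $|J|$ members of $\Hc$ with bounded coefficients. So they too form a totally bounded subset of $L^2$. By Lemma~\ref{lem:nondeg}, they dominate $af_A$ in modulus. Thus the $f_A^2$ are uniformly integrable, and
\begin{equation}\label{eq:UI}
\sup_A\|f_A\|_2<\infty,\qquad\inf\{p_A:A\in\Ac(\delta)\}>0\quad\text{for all }\delta>0 .
\end{equation}

We next show that
\begin{equation}\label{eq:linJ}
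\sup_{\bu\in J,\ A\in\Ac}|\Cb_n(\bu,A)-\Lb_n(\bu,A)|=o_P(1).
\end{equation}
Consider first the sets $A\notin\Ac(\delta)$. For these, $\|h_{\bu,A}\|_2\le3\delta$, while $h_{\mathbf 0,A}=0$ a.s.\ and $\Cb_n(\mathbf 0,A)=0$. By equicontinuity, the supremum of $|\Cb_n|$ over this subfamily tends to $0$ in probability as $n\to\infty$ and then $\delta\to0$. The constant in Theorem~\ref{thm:size}(ii) is the same for every subfamily. Hence $n^{-1/2}R_n(\{f_A:A\notin\Ac(\delta)\})$ tends to $0$ in the same sense. By \eqref{eq:levyP} and \eqref{eq:dom}, so does the supremum of $|\Lb_n|$ over the subfamily.

Now fix $\delta$. Since $M_n=O_P(\sqrt n)$, Theorem~\ref{thm:size}(ii) gives $R_n=O_P(\sqrt n)$. Then \eqref{eq:levyP} and \eqref{eq:UI} give $\sup_\Gc|\Gb_n|=O_P(1)$. By \eqref{eq:eA} and \eqref{eq:UI}, $e_A\to0$ in probability, uniformly over $\Ac(\delta)$. Apply Lemma~\ref{lem:rank} to the points $\U^A(\X_i)$ with $\Z_i\in A$. For each $\bu\in J$, it provides a random point $\hat\bu_A$ with $|\hat\bu_A-\bu|\le e_A$ and
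$$|\Cb_n(\hat\bu_A,A)-\Lb_n(\bu,A)|\le\|\Bb_n(\cdot,A)\|_\infty\,\varpi(e_A)=o_P(1),$$
uniformly over $\Ac(\delta)$. By Condition~\ref{cond:reg}, \eqref{eq:gL2} and \eqref{eq:UI}, we have $\sup_A\|h_{\bv,A}-h_{\bu,A}\|_2\to0$ as $\bv\to\bu$. The equicontinuity of $\Cb_n$ thus allows us to replace $\hat\bu_A$ by $\bu$. This proves \eqref{eq:linJ}.

By \eqref{eq:linJ}, the class $\Hc$ is Donsker. The functions $\tilde w(A)\1_A\psi_A(\U^A)$ are centered and belong to its symmetric convex hull, so they form a Donsker class \cite[Theorem 2.10.3]{VW}. By \eqref{eq:chi}, their images under the Lipschitz map $\chi$ are the functions $\tilde w(A)\1_A$. These form a Donsker class as well \cite[Theorem 2.10.6]{VW}. Finally, $\Fc/\Lambda$ is contained in the symmetric convex hull of this last class. Hence $\Fc$ is Donsker, and it is bounded in $L^2$ by \eqref{eq:UI}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
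Each of the two assertions implies
\begin{equation}\label{eq:ratio}
\inf_Ap_A>0\quad\text{and}\quad\sup_A|\hat p_A-p_A|=o_P(1).
\end{equation}
This is clear for the Donsker assertion. Suppose instead that the process converges. If $p_{A_j}\to0$, then for $n=\lceil1/p_{A_j}\rceil$ we have $\Pb(n_{A_j}=1)\to\exp(-1)$. On that event, $\sup_\bu|\hat C_n-C|(\bu|A_j)=1$, which contradicts tightness. So $\inf_Ap_A>0$. For $w=1$ we have $M_n\le n\sup|\hat C_n-C|=O_P(\sqrt n)$, and hence $R_n=O_P(\sqrt n)$ by Theorem~\ref{thm:size}(ii). As $R_n\le n$, it follows that $\Eb R_n=o(n)$, and symmetrization gives \eqref{eq:ratio}.

Now take $w(A)=1/p_A$. Under \eqref{eq:ratio}, the process of the corollary and $\Cb_n$ differ by a factor that tends to $1$ uniformly in probability. Since $w$ is bounded above and below, $\Fc$ is Donsker if and only if $\{\1_A\}$ is. Apply Theorem~\ref{thm:main}.
\end{proof}

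\subsection{Proof of Theorem~\ref{thm:boot}}\label{pf:boot}

By Theorem~\ref{thm:main} and its proof, Condition~\ref{cond:array} holds and $\Gc$ is Donsker. Let $\Gb_n^*:=n^{-1/2}\sum_i(W_{n,i}-1)\delta_{\Y_i}$. By \cite[Theorem 3.6.13]{VW}, this process is asymptotically measurable and converges to $\Gb_P$ in $\ell^\infty(\Gc)$, conditionally on the data, in probability. It therefore converges unconditionally as well. So \eqref{eq:equi} holds for $\Gb_n^*$ and for $\Gb_n+\Gb_n^*$.

The part of Section~\ref{pf:rare} that bounds $\Cb_n-\Lb_n$ uses only \eqref{eq:equi}, Condition~\ref{cond:array} and Lemma~\ref{lem:det}. It thus applies to the measures $n^{-1/2}\sum_iW_{n,i}f_A(\Z_i)\delta_{\U^A(\X_i)}$, and gives
$$\sqrt n\,w(A)\,\hat p_A^*\,(\hat C_n^*-C)(\bu|A)=\Gamma(\Gb_n+\Gb_n^*)(\bu,A)+o_P(1)$$
uniformly in $(\bu,A)$. Subtracting $\Cb_n=\Gamma\Gb_n+o_P(1)$, we obtain
$$\Cb_n^*(\bu,A)=\Gamma\Gb_n^*(\bu,A)-(\Gb_n^*f_A)\,(\hat C_n-C)(\bu|A)+o_P(1).$$
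On $\Ac(\delta)$, the middle term is uniformly $o_P(1)$, because $|\hat C_n-C|\le(p+1)e_A$. Outside $\Ac(\delta)$, it is bounded by $\sup\{|\Gb_n^*f|:f\in\Fc,\ \|f\|_2\le\delta\}$, which tends to $0$ in probability as $n\to\infty$ and then $\delta\to0$. Hence $\Cb_n^*=\Gamma\Gb_n^*+o_P(1)$. Since $\Gamma$ is Lipschitz, the conditional convergence of $\Gb_n^*$ carries over to $\Cb_n^*$. \qed

\end{document}
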